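\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Rr{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\KW{\mathrm{KW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Gaussian Width and the Limits of Finite Dimensional Projection in Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider maximizing a function in the unit ball of a reproducing kernel Hilbert space from $T$ noisy evaluations. Vakili, Khezeli and Picheny bounded the maximal information gain by projecting the kernel on its first $D$ eigenfeatures. When the search space admits a small discretization, this gives regret $\tilde O(\sqrt{T(D+T\delta_D)})$ on the space and on all of its subsets, where $\delta_D$ is the tail of the kernel. We determine, for every kernel and up to logarithmic in $D$ factors, the best quantity that can stand in place of $D$ in such a bound. It is a squared Gaussian width, whose order ranges from $D$ to $D^2$. The main result is a lower bound: every search space has a finite subset on which no adaptive algorithm beats the width. For every kernel of rank $D$, this determines the minimax regret on the hardest subset, where the information gain leaves a gap of $\sqrt D$. For periodic stationary kernels, the width is given by an arithmetic formula in the frequencies.
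\end{abstract}

\noindent\textbf{\textit{Keywords---}} Gaussian width, information gain, minimax lower bounds, kernel bandits, linear bandits.

\section{Introduction}

The regret of Gaussian process (GP) bandit algorithms is usually expressed through the maximal information gain $\gamma_T$ \citep{Srinivas}. \citet{Vakili} split the kernel into its first $D$ eigenfeatures and a tail of size $\delta_D$, and proved that $\gamma_T=O(D\log T+T\delta_D)$ when the eigenfeatures are uniformly bounded. Together with the $\tilde O(\sqrt{T\gamma_T})$ guarantee of \citet{Valko}, this gives the frequentist regret bound
\begin{equation}\label{eq:vkp}
\tilde O\Big(\sqrt{T(D+T\delta_D)}\Big),
\end{equation}
which is $\tilde O(T^{\frac12+\frac1{2\beta}})$ for eigenvalues $\lambda_m=O(m^{-\beta})$.

Two features of \eqref{eq:vkp} motivate this paper. First, the bound is \emph{hereditary}. Removing points cannot increase $\gamma_T$, so the bound holds under any known constraints on the search space. Second, the eigenfeatures enter only through their number. Their geometry is hidden in a discretization step, which costs a factor $\sqrt{\log N}$ for $N$ points. That factor can be polynomial in $D$ in high dimension or for rough kernels. We ask what the best hereditary bound of the form \eqref{eq:vkp} is, kernel by kernel.

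\subsection{Upper and Lower Bounds on Regret}

\citet{Scarlett} proved lower bounds for the Mat\'ern and squared exponential kernels, and \citet{Janz} found the exact order of $\gamma_T$ for both. \citet{Ma} proved an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for every non-constant continuous kernel. It is tight up to logarithmic factors for H\"older continuous kernels in fixed dimension.

Outside that class the gap is polynomial. The general upper bounds are $\tilde O(\gamma_T\sqrt T)$ \citep{Chowdhury} and, under polynomial eigendecay, $\tilde O(T^{\frac12+\frac1{\beta+1}})$ \citep{Whitehouse}. Even for a kernel of rank $D$, the information gain only places the regret between $\sqrt{DT}$ and $D\sqrt T$. Lower bounds above $\sqrt{DT}$ are known for special action sets, such as product sets and spheres \citep{Dani,Rus}.

\subsection{Contribution}

Let $w_D$ be the Gaussian width of the first $D$ eigenfeatures under the best experimental design. Let $\omega_D$ be its largest value over subsets of the search space, and $\bar R_T$ the minimax regret on the hardest subset (see \S\ref{sec:prelim}). For every continuous kernel and $D\ge2$, we prove
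\[
\frac{c\,w_D\sqrt T}{\log^3(2D)}\ \le\ \bar R_T\ \le\ C\sqrt{T\big(\omega_D^2+D\log(2D)+T\delta_D\big)},
\]
where the lower bound requires $T\ge\sum_{m\le D}\lambda_m^{-1}$. The lower bound is our main result. It assumes no symmetry, product structure or smoothness. For finite rank it gives $\bar R_T=\tilde\Theta(\omega_D\sqrt T)$ for large $T$. For stationary kernels on compact abelian groups, we show that both widths equal an explicit arithmetic quantity $\Gamma$, up to logarithmic factors. Table~\ref{tab} summarizes the consequences.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{From $\gamma_T$ or the eigendecay}&\multicolumn{2}{c}{This paper}\\
Kernel&Lower&Upper&Lower&Upper\\
\midrule
Any kernel of rank $D$&$\sqrt D$&$D$&$\omega_D$&$\omega_D$\\
Stationary, finite spectrum $S$&$\sqrt{|S|}$&$|S|$&$\Gamma(S)$&$\Gamma(S)$\\
Stationary, $\lambda_m\asymp m^{-\beta}$, $\Gamma(S_D)\asymp D^\alpha$&$T^{\frac1{2\beta}}$&$T^{\frac1{\beta+1}}$&$T^{\frac\alpha{\beta+1}}$&$T^{\frac\alpha{\beta+2\alpha-1}}$\\
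\bottomrule
\end{tabular}
\caption{Bounds on $\bar R_T/\sqrt T$ for large $T$, up to logarithmic factors. In the last row, $S_D$ is the set of the first $D$ frequencies and $\frac12\le\alpha\le1$.}\label{tab}
\end{table}

The results have two limits. For infinite rank, a gap remains in the last row when $\frac12<\alpha<1$. Also, the lower bound concerns a subset of the search space. For simple regret this is unavoidable: two nearly identical action sets can differ polynomially in difficulty (Corollary~\ref{cor:unstable}).

\subsection{Other Related Work}

Gaussian width designs were introduced to linear bandits by \citet{Katz} and used for regret minimization by \citet{Wagenmaker}. Our upper bound follows their elimination approach, with robust importance weighting as in \citet{Camilleri} and confidence levels as in \citet{Audibert}. Its new part is the treatment of the tail.

The closest work to our lower bound is \citet{Maiti}. They showed that the width governs \emph{non-adaptive} best arm identification, and that adaptivity gains little on several particular action sets. They also constructed a set on which adaptivity gains a polynomial factor, by estimating Euclidean norms. Our theorem shows that, on every action set, any such gain disappears on a subset.

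Passing to the worst subset parallels hereditary discrepancy \citep{Matousek}. The proof borrows the idea of quiet planting \citep{Krzakala,Bandeira}, the soft covering argument of information theory \citep{Han}, and the polynomial argument behind the $K$-convexity bound of \citet{PisierK}. The link between Gaussian suprema and dissociated sets is classical \citep{PisierS,Rodriguez}.

\medskip
Definitions are collected in \S\ref{sec:prelim}. The general bounds are stated in \S\ref{sec:main} and made explicit in \S\ref{sec:explicit}. We conclude in \S\ref{sec:concl}. Complete proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

We write $c,C$ for positive absolute constants that may change between lines, and $L=\log(2D)$. The Euclidean norm is $|\cdot|$ and the trace norm is $\|\cdot\|_1$. For positive definite $V$, let $|x|_V=(x^\top V^{-1}x)^{1/2}$. The vectors $g,g'$ are independent standard Gaussians.

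\subsection{The Sequential Optimization Problem}

Let $k$ be a continuous kernel on a compact set $\X\subset\Rr^d$, with $k(x,x)\le1$ and reproducing kernel Hilbert space $H_k$. The objective satisfies $\|f\|_{H_k}\le1$. A possibly randomized algorithm chooses $x_t$ from the past and observes $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim N(0,1)$. For a known nonempty compact $A\subseteq\X$, define
\[
R_T(A)=\inf_{\text{algorithms with }x_t\in A}\ \sup_{\|f\|_{H_k}\le1}\E\sum_{t=1}^T\Big(\max_Af-f(x_t)\Big),\qquad \bar R_T=\sup_AR_T(A).
\]

\subsection{Projection onto a Finite Dimensional Space}

Fix a probability measure $\mu_0$ with support $\X$. Mercer's theorem gives $k(x,x')=\sum_m\lambda_m\phi_m(x)\phi_m(x')$, with decreasing $\lambda_m$ and with $\phi_m$ orthonormal in $L^2(\mu_0)$. For $D$ with $\lambda_D>0$, put
\[
\phi=(\phi_1,\dots,\phi_D)^\top,\qquad \delta_D=\sup_{x}\sum_{m>D}\lambda_m\phi_m(x)^2,\qquad T_D=\sum_{m\le D}\lambda_m^{-1}.
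\]
If all $|\phi_m|\le\psi$, then $\delta_D\le\psi^2\sum_{m>D}\lambda_m$, which is the tail used by \citet{Vakili}. We do not need this assumption.

\subsection{Designs and Gaussian Width}

A design on $A$ is a probability measure $\mu$ on $A$. Its matrix is $V_\mu=\int\phi\phi^\top d\mu$.

\begin{definition}
Working in the span of $\phi(A)$, and with designs for which $V_\mu$ is invertible there, let
\[
w_D(A)=\inf_\mu\ \E\sup_{x\in A}\big|\ip{\phi(x)}{V_\mu^{-1/2}g}\big|,\qquad w_D=w_D(\X),\qquad\omega_D=\sup_Aw_D(A).
\]
\end{definition}

These quantities depend only on the linear span of the functions $\phi_1,\dots,\phi_D$. We use three standard facts repeatedly.
\begin{itemize}
\item[(F1)] The expected value of a seminorm of a centered Gaussian vector increases with its covariance (Anderson's inequality).
\item[(F2)] There is a finitely supported design $\mu_{\KW}$ on $A$, with matrix $V_{\KW}$, such that $|\phi(x)|^2_{V_{\KW}}\le\dim\operatorname{span}\phi(A)$ on $A$, with equality on its support \citep{KW}.
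\item[(F3)] Let $u(\pi,x)$ be jointly continuous in a design $\pi$ on $A$ and $x\in A$. If $\int u(\pi,x)\,d\pi(x)\le a$ for every $\pi$, then some $\pi$ has $\max_xu(\pi,x)\le a$ \citep{Fan}.
\end{itemize}
By (F2), $\omega_D\le D$. Since $\int|\phi|^2_{V_\mu}d\mu=D$ for invertible designs on $\X$, we also have $w_D\ge\sqrt{2D/\pi}$.

\section{Bounds on Regret in Terms of the Width}\label{sec:main}

\subsection{The Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $D$ with $\lambda_D>0$ there is a finite set $A_D\subseteq\X$ with the following property. Let $T\ge T_D$. Any algorithm that makes $T$ adaptive queries anywhere in $\X$ and outputs a number $\hat v$ satisfies
\begin{equation}\label{eq:value}
\sup_{\|f\|_{H_k}\le1}\E\Big|\hat v-\max_{A_D}f\Big|\ \ge\ \frac{c\,w_D}{L^3\sqrt T}.
\end{equation}
Consequently $R_T(A_D)\ge(cw_D/L^3-1)\sqrt T$. If $D\ge2$, then $\bar R_T\ge cw_D\sqrt T/L^3$.
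\end{theorem}

\emph{Proof Sketch.} Draw the coefficients $\theta$ of $f$ from a Gaussian prior, and then a point $z$ at which $f$ is large. The point comes from a Gibbs distribution for a very noisy copy of $\theta$. Because of the noise, the directions of $\theta$ that are informative about $z$ barely depend on $\theta$, so an adaptive algorithm cannot steer toward them. Optimality of the design ensures that no fixed query is well aligned with them either. Hence every algorithm learns little about $z$.

Now let $A_D$ consist of $N$ independent copies of $z$, with $\log N$ well above the information learned. Planting one of these $N$ points is then indistinguishable from planting none. Yet $N$ can be taken small enough that a planted point exceeds the maximum of a typical objective on $A_D$. Appendix~\ref{app:lower} gives the proof.

\subsection{The Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
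For every $T$ and every $D$ with $\lambda_D>0$,
\[
\bar R_T\le C\sqrt{T\big(\omega_D^2+DL+T\delta_D\big)}.
\]
\end{theorem}

\emph{Proof Sketch.} We eliminate points in phases. Treating the tail as an arbitrary misspecification would multiply $\sqrt{\delta_D}$ by $\sqrt D$. We avoid this by using (F3) to find a design of nearly optimal width under which the least squares fit of the tail is uniformly small. See Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:rank}
If $k$ has rank $D\ge2$, then for all sufficiently large $T$,
\[
c\,L^{-3}\,\omega_D\sqrt T\ \le\ \bar R_T\ \le\ C\,L^{1/2}\,\omega_D\sqrt T.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\delta_D=0$. For the lower bound, take $A$ with $w_D(A)\ge\omega_D/2$. Apply Theorem~\ref{thm:lower} to the restriction of $k$ to $A$, using all of its eigenfeatures. Functions in the restricted space extend to $\X$ with the same norm, so $\bar R_T\ge(c\omega_D/L^3-1)\sqrt T$. Theorem~\ref{thm:lower} on $\X$ also gives $\bar R_T\ge c\sqrt T$, which absorbs the $-1$.
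\end{proof}

\begin{remark}
Suppose a bound $\bar R_T\le C\sqrt{T(a+T\delta_D)}$ holds for all kernels and horizons, with $a$ depending only on the projected kernel $\sum_{m\le D}\lambda_m\phi_m(x)\phi_m(x')$. Applying Corollary~\ref{cor:rank} to the projected kernel gives $a\ge c\omega_D^2/L^6$. In this sense Theorem~\ref{thm:upper} is the best bound that projection can give, for every choice of eigenfeatures.
\end{remark}

\subsection{Conditions on the Spectrum of a Stationary Kernel}

Let $\X$ be a compact abelian group, such as a torus or $\{\pm1\}^d$, and let $\mu_0$ be its Haar measure. The eigenfeatures of a stationary kernel are the normalized real and imaginary parts of characters. They are bounded by $\sqrt2$, so the assumptions of \citet{Vakili} hold. We consider those $D$ for which the first $D$ eigenfeatures correspond to a set $S_D$ of $D$ characters closed under conjugation.

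\begin{definition}
Characters $\chi_1,\dots,\chi_r$ are \emph{dissociated} if $\prod_i\chi_i^{e_i}=1$ with $e_i\in\{0,\pm1\}$ forces all $e_i=0$. Let $\dim S$ be the size of a largest dissociated subset of $S$, and put
\[
r_S(j)=\min_{R\subseteq S,\ |R|<j}\dim(S\setminus R),\qquad\Gamma(S)=\max_{1\le j\le|S|}\sqrt{j\,r_S(j)}.
\]
\end{definition}

\begin{theorem}\label{thm:group}
For a stationary kernel and $D\ge2$, we have $c\,\Gamma(S_D)\le w_D\le\omega_D\le CL^2\,\Gamma(S_D)$.
\end{theorem}

The proof is in Appendix~\ref{app:group}.

\section{The Explicit Regret Bounds}\label{sec:explicit}

By Corollary~\ref{cor:rank} and Theorem~\ref{thm:group}, every stationary kernel with finite spectrum $S$, $|S|\ge2$, has $\bar R_T=\tilde\Theta(\Gamma(S)\sqrt T)$ for large $T$.

For example, take the interactions $x_ix_j$ on $\{\pm1\}^d$ along the edges of any $\Delta$-regular graph. The dissociated sets are the forests. Any half of the edges touches at least $d/2$ vertices, and so contains a forest with at least $d/4$ edges. Hence $\bar R_T=\tilde\Theta(d\sqrt{\Delta T})$, whereas $\sqrt{T\gamma_T}=\tilde O(\sqrt{d\Delta T})$.

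\begin{corollary}\label{cor:poly}
Suppose a stationary kernel has $\lambda_m\asymp m^{-\beta}$ with $\beta>1$, and $\Gamma(S_D)\asymp D^\alpha$. Then
\[
\bar R_T=\tilde\Omega\big(T^{\frac12+\frac\alpha{\beta+1}}\big)\qquad\text{and}\qquad\bar R_T=\tilde O\big(T^{\frac12+\frac\alpha{\beta+2\alpha-1}}\big).
\]
\end{corollary}

\begin{proof}
Here $T_D\asymp D^{\beta+1}$ and $\delta_D=O(D^{1-\beta})$. Use Theorem~\ref{thm:group}, with $D\asymp T^{1/(\beta+1)}$ in Theorem~\ref{thm:lower} and $D\asymp T^{1/(\beta+2\alpha-1)}$ in Theorem~\ref{thm:upper}.
\end{proof}

On the circle, take the frequencies $\pm n$, where $n$ has exactly $p$ nonzero binary digits, in increasing order. If the largest frequency in $S_D$ has $\ell$ digits, then $D\asymp\ell^p$. A dissociated set has distinct subset sums, so its size is $O(\ell)$. Each digit occurs in $O(\ell^{p-1})$ frequencies, so any half of $S_D$ contains $\Omega(\ell)$ frequencies with disjoint digits, and these are dissociated. Thus $\alpha=\frac{p+1}{2p}$.

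The lower bound is then polynomially larger than $\sqrt{T\gamma_T}$ whenever $p<\beta$. Bounded eigenfeatures and polynomial eigendecay therefore do not give the rate $T^{\frac12+\frac1{2\beta}}$ on all subsets without a discretization assumption. For $p=2$ and $\beta=5$, the earlier bounds place the regret exponent in $[\frac35,\frac23]$. Corollary~\ref{cor:poly} places it in $[\frac58,\frac7{11}]$.

Finally, a small perturbation can replace the passage to a subset. For a convex body $K\subset\Rr^D$, let $w(K)$ be the width of the linear features on $K$. Let $r_T(K)$ be the minimax expected gap of a point recommended after $T$ queries in $K$, over all linear objectives.

\begin{corollary}\label{cor:unstable}
The following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(a)] For every symmetric convex body $K$ and $0<\varepsilon<1$, there is a convex body $K'$ with $(1-\varepsilon)K\subseteq K'\subseteq(1+\varepsilon)K$ and $r_T(K')\ge\varepsilon\,(c\,w(K)/L^3-1)/\sqrt T$.
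\item[(b)] If $D$ is a perfect cube, some symmetric convex body $K$ has $w(K)\ge cD^{5/6}$ and $r_T(K)\le CD^{2/3}\sqrt{L/T}$.
\end{enumerate}
\end{corollary}

Part (b) is a simple variant of the separation of \citet{Maiti}, included for completeness. Together, the two parts show that no quantity that is stable under small perturbations of the action set characterizes minimax simple regret up to logarithmic factors. The proof is in Appendix~\ref{app:unstable}.

\section{Conclusion}\label{sec:concl}

The Gaussian width of the leading eigenfeatures determines, up to logarithmic factors, the best hereditary regret bound obtainable from a finite dimensional projection. For finite rank, it determines the minimax regret on the hardest subset. For infinite rank, our hard objectives fit in the unit ball only when $T\ge T_D$, and the exact exponent in Corollary~\ref{cor:poly} remains open for $\frac12<\alpha<1$.

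\appendix

\section{(Proof of Theorem~\ref{thm:lower})}\label{app:lower}

Identify $x$ with $\phi(x)$, and let $K=\phi(\X)$, which spans $\Rr^D$. All objectives below are linear on $K$.

We use the following form of Le Cam's method. Suppose that a set $A$, a number $\Delta>0$ and two priors $\Pi_0,\Pi_1$ on $f$ satisfy these conditions.
\begin{itemize}
\item[(i)] With $\Pi_0$-probability at least $0.98$, $\|f\|_{H_k}\le1$ and $\max_Af\le\Delta$.
\item[(ii)] With $\Pi_1$-probability at least $0.98$, $\|f\|_{H_k}\le1$ and $\max_Af\ge2\Delta$.
\item[(iii)] For every algorithm, the two laws of the history are within $0.1$ in total variation.
\end{itemize}
Then the left side of \eqref{eq:value}, with $A_D=A$, is at least $\Delta/8$. Otherwise, by Markov's inequality, the two error probabilities of the test $\{\hat v>3\Delta/2\}$ would sum to at most $0.54$, contradicting (iii).

\subsection{Choosing a Scale}

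Let $e_q(V)$ be the infimum of the radii for which $2^q$ balls of the norm $|\cdot|_V$ cover $K$. Let $e_q=\inf_\mu e_q(V_\mu)$, so that $e_q\le\sqrt D$ by (F2). Dudley's inequality states that
\[
\E\sup_{x\in K}|\ip x{V^{-1/2}g}|\le C\Big(\sup_{x\in K}|x|_V+\sum_{q=1,2,4,\dots}\sqrt q\,e_q(V)\Big).
\]
Let $\bar q$ be the power of two in $[D,2D)$. The volumetric covering bound gives $e_q(V)\le3\cdot2^{-(q-\bar q)/D}e_{\bar q}(V)$ for $q>\bar q$. We may therefore stop the sum at $\bar q$.

Average $\mu_{\KW}$ with a nearly optimal design for each of the $O(L)$ remaining values of $q$. This increases each of their norms by a factor of at most $C\sqrt L$. Therefore
\begin{equation}\label{eq:dudley}
w_D\le CL^{3/2}(\sqrt D+M),\qquad M=\max_{q=1,2,4,\dots,\bar q}\sqrt q\,e_q.
\end{equation}

We will fix a small absolute constant $\eta\le10^{-3}$, and then a large absolute constant $C_0$. Until the final bound in each of the two cases below, $c$ and $C$ do not depend on these two constants.

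\emph{The case $M\le C_0L^{3/2}\sqrt D$.} We use an unregularized form of the construction of \citet{Ma}. Choose coordinates in which $V_{\KW}=I$, and let $A$ be the support of $\mu_{\KW}$. Under $\Pi_0$ let $f=0$. Under $\Pi_1$ let $f=\sqrt{\eta/(DT)}\,\ip z\cdot$ with $z\sim\mu_{\KW}$.

Then $f(z)=\sqrt{\eta D/T}$, and $\E f(x)^2\le\eta/T$ for every $x\in K$. Integrating against $\mu_0$ gives $\E\|f\|_{H_k}^2\le\eta/(T\lambda_D)\le\eta$. By convexity and the chain rule, the Kullback--Leibler divergence of the history under $\Pi_0$ from that under $\Pi_1$ is at most $\eta/2$. Thus (i)--(iii) hold with $\Delta=\frac12\sqrt{\eta D/T}$. Since $w_D\le CC_0L^3\sqrt D$, this proves \eqref{eq:value}.

\emph{From now on, $M>C_0L^{3/2}\sqrt D$.} Let $q$ attain the maximum in \eqref{eq:dudley}, and put $r=e_q$. Then
\[
M=r\sqrt q,\qquad r\le\sqrt D,\qquad C_0^2L^3\le q\le2D,\qquad e_{q/2}\le\sqrt2\,r.
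\]

\subsection{Clusters and an Optimal Design}

Put $n=2^{q/2}$. By Sudakov's inequality, there is an absolute $c_0\in(0,1]$ such that any $n$ points at mutual Euclidean distances at least $r/3$ satisfy $\E\max_i\ip{z_i}g\ge c_0r\sqrt q$. Put $b=\sqrt q/(c_0r)$. For a \emph{cluster} $Z=(z_1,\dots,z_n)\in K^n$, define
\[
G_Z(\theta)=\log\Big(\frac1n\sum_{i=1}^ne^{b\ip{z_i}\theta}\Big).
\]
Its Hessian is $b^2Q_Z(\theta)$. Here $Q_Z(\theta)$ is the covariance matrix of the Gibbs distribution, which gives $z_i$ probability proportional to $e^{b\ip{z_i}\theta}$.

\begin{lemma}\label{lem:structure}
There are linear coordinates on $\Rr^D$ and a random cluster $Z$, taking at most $D^2+1$ values, with the following properties. Write $Q(\theta)=\E_ZQ_Z(\theta)$ and $\bar Q=\E Q(g)$.
\begin{enumerate}
\item[(a)] $|x|\le\sqrt D$ on $K$, and $\E\|\ip g\cdot\|^2_{H_k}\le T_D$.
\item[(b)] Every value of $Z$ has diameter at most $4r$ and satisfies $\E G_Z(g)\ge q/2$.
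\item[(c)] $\tr Q(\theta)\le16r^2$ for all $\theta$, and $x^\top\bar Qx\le16r^2$ for all $x\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\mu_1$ with $e_{q/2}(V_{\mu_1})<2r$, and set $V_0=V_{\mu_0}+V_{\KW}+V_{\mu_1}$. Let $\mathcal Z$ be the compact set of clusters of $|\cdot|_{V_0}$-diameter at most $4r$. Define
\[
\Psi(\mu)=\max_{Z\in\mathcal Z}\ \E G_Z\big((V_0+V_\mu)^{-1/2}g\big).
\]

We first show that $\Psi\ge q/2$. For any $\mu$, the matrix $V=V_0+V_\mu$ is four times a design matrix, so $e_q(V)\ge r/2$. A maximal $r/3$-separated subset of $K$ in $|\cdot|_V$ therefore has more than $2^q$ points. Since $2^{q/2}$ balls of $|\cdot|_{V_0}$-radius $2r$ cover $K$, some $n$ of these points form a cluster in $\mathcal Z$. Hence
\[
\Psi(\mu)\ge bc_0r\sqrt q-\log n\ge q/2.
\]

Let $\mu$ minimize $\Psi$, and choose coordinates in which $V_0+V_\mu=I$. This matrix dominates $V_{\KW}$ and $V_{\mu_0}$, which gives (a). Indeed, the coefficients of $\ip g\cdot$ in the basis $\phi_1,\dots,\phi_D$ have covariance at most the identity. Call a cluster \emph{active} if it attains $\Psi(\mu)$. Active clusters satisfy (b), and the diameter bound gives $\tr Q_Z(\theta)\le16r^2$.

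Put $\bar Q_Z=\E Q_Z(g)$. By Gaussian integration by parts, the gradient of $V\mapsto\E G_Z(V^{-1/2}g)$ at $I$ is $-\frac12b^2\bar Q_Z$. The directional derivative of a maximum over a compact smooth family is the largest directional derivative of an active member (Danskin's theorem). So minimality of $\mu$ gives
\[
\min_{Z\text{ active}}\tr\big(\bar Q_Z(V_\nu-V_\mu)\big)\le0\qquad\text{for every design }\nu.
\]
By the minimax theorem, some convex combination $\bar Q$ of the active $\bar Q_Z$ has $\tr(\bar QV_\nu)\le\tr(\bar QV_\mu)$ for all $\nu$. By Carath\'eodory's theorem, $D^2+1$ clusters suffice, and their weights define the law of $Z$. Taking $\nu$ to be the point mass at $x$, and using $V_\mu\preceq I$, gives $x^\top\bar Qx\le\tr\bar Q\le16r^2$.
\end{proof}

\subsection{A Point That Algorithms Learn Little About}

Work in the coordinates of Lemma~\ref{lem:structure}. Draw $Z$, $g$ and $g'$ independently. Then draw an index $i$ from the Gibbs distribution of $Z$ at $g$. Call $\zeta=(Z,i)$ the \emph{label}, and let $z=z_i$ be its point. The label takes finitely many values. Set
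\[
\rho=\eta/L,\qquad s=\sqrt{\eta/T},\qquad\theta=\rho g+\sqrt{1-\rho^2}\,g',\qquad f=s\ip\theta\cdot.
\]
Then $\theta$ is standard Gaussian. For $|t|\le1$, define the noise operator $U_th(y)=\E h(ty+\sqrt{1-t^2}\,g)$, with $y$ fixed.

\begin{lemma}\label{lem:pisier}
$\E\|U_\rho Q(\theta)-\bar Q\|_1\le C\rho Lr^2$.
\end{lemma}

\begin{proof}
We follow the argument of \citet{PisierK}. Rescale so that $\tr Q\le1$. Expand $Q=\sum_{j\ge0}Q^{(j)}$ by Hermite degree, so that $U_tQ=\sum_jt^jQ^{(j)}$ and $Q^{(0)}=\bar Q$. In Frobenius norm, $\sum_j\E\|Q^{(j)}(\theta)\|_F^2\le1$.

Let $m=\lceil\log_2(2D)\rceil$ and $J_t=\sum_{j\le m}t^jQ^{(j)}$. Since $\|\cdot\|_1\le\sqrt D\|\cdot\|_F$, orthogonality gives
\[
\E\|U_tQ(\theta)-J_t(\theta)\|_1\le\sqrt D\,|t|^{m+1}\le|t|\qquad(|t|\le\tfrac12).
\]
The operator $U_t$ is an average, also for negative $t$, so $\|U_tQ\|_1\le1$ pointwise. Thus $t\mapsto J_t$ is a polynomial of degree at most $m$ whose norm $\E\|J_t(\theta)\|_1$ is at most $2$ on $[-\frac12,\frac12]$.

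Bernstein's inequality bounds the norm of its derivative by $2m/\sqrt{1/4-t^2}$, which is at most $5m$ for $|t|\le\frac14$. It applies to polynomials with values in a normed space by composing with linear functionals. As $J_0=\bar Q$ and $\rho\le\frac14$, the rescaled quantity in the lemma is at most $(5m+1)\rho$.
\end{proof}

Let $\mathcal H_t$ denote the history after $t$ queries, including the algorithm's internal randomness.

\begin{lemma}\label{lem:info}
Every algorithm making $T$ queries in $K$ satisfies $I(\zeta;\mathcal H_T)\le C\eta\rho^2q$.
\end{lemma}

\begin{proof}
Let $p^0_\zeta(g)=\Pb(\zeta\mid g)$ and $p_\zeta(\theta)=\Pb(\zeta\mid\theta)=U_\rho p^0_\zeta(\theta)$. The gradient of $\log p^0_\zeta$ is $b$ times the difference between $z$ and the Gibbs mean of its cluster. So for every vector $u$,
\[
\sum_\zeta\frac{\ip u{\nabla p^0_\zeta}^2}{p^0_\zeta}=b^2\,u^\top Qu.
\]
Since $\nabla p_\zeta=\rho U_\rho\nabla p^0_\zeta$, the Cauchy--Schwarz inequality gives
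\begin{equation}\label{eq:fisher}
\sum_\zeta\frac{\ip u{\nabla p_\zeta(\theta)}^2}{p_\zeta(\theta)}\le\rho^2b^2\,u^\top U_\rho Q(\theta)\,u.
\end{equation}

Given $\mathcal H_t$, the vector $\theta$ is $N(m_t,\Sigma_t)$, with $\Sigma_t=(I+s^2\sum_{j\le t}x_jx_j^\top)^{-1}$. The updates have the form
\[
m_t=m_{t-1}+\xi_tu_t,\qquad\Sigma_t=\Sigma_{t-1}-u_tu_t^\top.
\]
Here $u_t$ is determined by $\mathcal H_{t-1}$, and the normalized innovation $\xi_t$ is $N(0,1)$ given $\mathcal H_{t-1}$.

The label and the history are independent given $\theta$. So $h_t=\Pb(\zeta\mid\mathcal H_t)$ equals $\E[p_\zeta(\theta)\mid\mathcal H_t]$. As a function of $\xi_t$, it has derivative $h_t'=\E[\ip{u_t}{\nabla p_\zeta(\theta)}\mid\mathcal H_t]$.

The Gaussian logarithmic Sobolev inequality states that $\E h\log h-\E h\log\E h\le\frac12\E(h'^2/h)$ for a positive function $h$ of an $N(0,1)$ variable. Apply it given $\mathcal H_{t-1}$, and then use Cauchy--Schwarz:
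\[
\E[h_t\log h_t-h_{t-1}\log h_{t-1}]\le\frac12\,\E\frac{\ip{u_t}{\nabla p_\zeta(\theta)}^2}{p_\zeta(\theta)}.
\]
Summing over $t$ and over the values of $\zeta$, and using \eqref{eq:fisher}, we obtain
\[
I(\zeta;\mathcal H_T)\le\tfrac12\rho^2b^2\,\E\tr\big(P\,U_\rho Q(\theta)\big),\qquad P=\sum_tu_tu_t^\top=I-\Sigma_T.
\]
Now $0\preceq P\preceq I$ and $P\preceq s^2\sum_tx_tx_t^\top$. Lemmas~\ref{lem:structure}(c) and~\ref{lem:pisier} give
\[
\E\tr(P\,U_\rho Q(\theta))\le\E\tr(P\bar Q)+\E\|U_\rho Q(\theta)-\bar Q\|_1\le16r^2s^2T+C\rho Lr^2\le C\eta r^2.
\]
The lemma follows from $b^2r^2=q/c_0^2$.
\end{proof}

\subsection{The Random Subset}

Put
\[
\kappa=(c_0/100)^2,\qquad N=\lceil e^{\kappa\rho^2q}\rceil,\qquad v=c_0\rho M/2.
\]
Then $\log N\ge\kappa\eta^2C_0^2L$ and $v\ge\frac12c_0\eta C_0\sqrt{DL}$. Taking $C_0$ large makes $N$ exceed any fixed power of $2D$, and makes $v$ exceed any fixed multiple of $\sqrt{DL}$.

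Draw $\zeta_1,\dots,\zeta_N$ independently from the law of $\zeta$, and let $A$ be the set of their points. Under $\Pi_0$, let $\theta\sim N(0,I)$. Under $\Pi_1$, choose $j\le N$ uniformly and draw $\theta$ from its conditional law given $\zeta=\zeta_j$. In both cases $f=s\ip\theta\cdot$. We show that some draw of the labels satisfies (i)--(iii) with $\Delta=sv/3$, for all $T\ge T_D$.

\emph{Condition (i).} Fix any draw of the labels. Write each point of $A$ as the first point of its cluster plus a vector of length at most $4r$. Two Gaussian union bounds show that, with probability at least $0.99$,
\[
\max_{x\in A}\ip\theta x\le C\sqrt{DL}+4r\sqrt{2\log(200N)}\le C\sqrt{DL}+8\sqrt\kappa\,\rho M\le v/3.
\]
By Lemma~\ref{lem:structure}(a), $\|\ip\theta\cdot\|^2_{H_k}\le T_D/\eta$ with probability at least $1-\eta$. On that event $\|f\|_{H_k}\le1$.

\emph{Condition (ii).} Under the joint law of $(\zeta,g,g')$, three facts hold.
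\begin{itemize}
\item $\E[e^{G_Z(g)-b\ip zg}\mid Z,g]=1$, and $1/b\le\sqrt D$.
\item For each $Z$, the function $G_Z/b$ is $\sqrt D$-Lipschitz, with Gaussian mean at least $q/(2b)=c_0M/2$.
\item Given $z$, the variable $\ip z{g'}$ is centered Gaussian with variance at most $D$.
\end{itemize}
Markov's inequality and Gaussian concentration give $\ip z\theta\ge v-C\sqrt D\ge2v/3$ with probability at least $0.999$. So the event
\[
\mathcal B=\{\ip z\theta<2v/3\}\cup\{\|\ip\theta\cdot\|^2_{H_k}>T_D/\eta\}
\]
has probability at most $0.002$. Hence $\frac1N\sum_j\Pb(\mathcal B\mid\zeta=\zeta_j)\le0.01$ with probability at least $4/5$ over the labels. This inequality implies (ii).

\emph{A uniform law of large numbers.} For $|m|\le10\sqrt D$ and a $D\times D$ matrix $B$ of operator norm at most one, define
\[
\ell_\zeta(m,B)=\frac{\E p_\zeta(m+Bg)}{\Pb(\zeta)}.
\]
Writing $\E_\zeta$ for expectation over the law of the label, we have $\E_\zeta\ell_\zeta=1$.

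The diameter bound gives $|\nabla\log p_\zeta|\le4br\le C\sqrt D$. Let $\tilde\E$ denote expectation over $g$ reweighted in proportion to $p_\zeta(m+Bg)$. Integration by parts gives $\tilde\E|g|^2\le D+C\sqrt D\,\tilde\E|g|$, so $\tilde\E|g|\le C\sqrt D$. Differentiating in $(m,B)$ now shows that $\log\ell_\zeta$ is $CD$-Lipschitz. Thus $\min(\ell_\zeta,N^{1/4})$ is $CDN^{1/4}$-Lipschitz.

A net of mesh $c/(DN^{1/4})$ for $(m,B)$ has at most $\exp(CD^2\log(DN))$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation of $0.005$ in the empirical mean by $\exp(-c\sqrt N)$. Since $N$ exceeds a large power of $2D$, with probability at least $1/2$ over the labels,
\begin{equation}\label{eq:ulln}
\frac1N\sum_{j=1}^N\ell_{\zeta_j}(m,B)\ \ge\ \E_\zeta\min\big(\ell_\zeta(m,B),N^{1/4}\big)-0.01\qquad\text{for all }(m,B).
\end{equation}
Fix labels for which both \eqref{eq:ulln} and the inequality for $\mathcal B$ hold. Neither involves $T$ or the algorithm. This defines $A_D=A$.

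\emph{Condition (iii).} Fix any algorithm, which may depend on the labels just chosen. The likelihood ratio of its history under $\Pi_1$ relative to $\Pi_0$ is
\[
\bar\ell=\frac1N\sum_j\ell_{\zeta_j}(m_T,\Sigma_T^{1/2}),
\]
where $N(m_T,\Sigma_T)$ is the posterior under $\Pi_0$. Since $\E_0|m_T|^2\le D$, we have $|m_T|\le10\sqrt D$ with probability at least $0.99$. By \eqref{eq:ulln}, the total variation distance is
\[
\E_0(1-\bar\ell)_+\le0.02+\E_0\E_\zeta(\ell_\zeta-N^{1/4})_+\le0.02+\Pb(\ell_\zeta>N^{1/4}).
\]
Here $\ell_\zeta$ is evaluated at $(m_T,\Sigma_T^{1/2})$. The last probability refers to the experiment of Lemma~\ref{lem:info}, run with the same algorithm and a fresh label $\zeta$ coupled to $\theta$.

In that experiment $\E\log\ell_\zeta=I(\zeta;\mathcal H_T)$. The negative part of $\log\ell_\zeta$ has mean at most $1$, because $x\log(1/x)\le1$. By Markov's inequality and Lemma~\ref{lem:info},
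\[
\Pb(\ell_\zeta>N^{1/4})\le\frac{4(I(\zeta;\mathcal H_T)+1)}{\log N}\le\frac{C\eta}\kappa+\frac4{\log N}.
\]
This is at most $0.08$ once $\eta$ is small and then $C_0$ is large, which proves (iii).

Le Cam's method now bounds the left side of \eqref{eq:value} below by $sv/24=cM/(L\sqrt T)$. By \eqref{eq:dudley}, this is at least $cw_D/(L^{5/2}\sqrt T)$. So \eqref{eq:value} holds in both cases.

\subsection{From Estimation to Regret}

If an algorithm on $A_D$ has expected regret at most $R$, then $\hat v=\frac1T\sum_ty_t$ has expected error at most $R/T+T^{-1/2}$. This gives the bound on $R_T(A_D)$.

To absorb the $-1$ when $D\ge2$, it suffices to show that $\bar R_T\ge c\sqrt T$. The span of $\phi_1,\phi_2$ contains a function $h$ with $\int h\,d\mu_0=0$ and $\max h=\|h\|_\infty=1$. It satisfies $\|h\|^2_{H_k}\le1/\lambda_2\le T$. Choose $x,x'$ with $h(x)=1$ and $h(x')\le0$. On $\{x,x'\}$, the objectives $\pm h/(2\sqrt T)$ have different maximizers, and gaps at least $1/(2\sqrt T)$. Their histories have divergence at most $1/2$. Pinsker's inequality gives regret at least $\sqrt T/8$ for one of them. \qed

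\section{(Proof of Theorem~\ref{thm:upper})}\label{app:upper}

The unit ball of $H_k$ is equicontinuous, and the bound below does not depend on $|A|$. So it suffices to treat finite $A$.

\emph{The design.} Let $\mu_w$ attain $w_D(A)$ within a factor of two. For a design $\pi$ on $A$, put $\mu=(\mu_w+\mu_{\KW}+\pi)/3$. The least squares fit of a function $h$ is
\[
\mathcal P_\mu h(x)=\int\phi(x)^\top V_\mu^{-1}\phi(a)\,h(a)\,d\mu(a).
\]
Apply it coordinatewise to the tail features $\Phi=(\sqrt{\lambda_m}\phi_m)_{m>D}$, and set $u(\pi,x)=\|\mathcal P_\mu\Phi(x)\|^2_{\ell^2}$. Since $\mathcal P_\mu$ is an orthogonal projection in $L^2(\mu)$,
\[
\int u\,d\pi\le3\int u\,d\mu\le3\delta_D.
\]
By (F3), we can choose $\pi$ with $u\le3\delta_D$ throughout $A$. The fit reproduces $\phi_1,\dots,\phi_D$ on $A$. Therefore every $f$ in the unit ball satisfies
\begin{equation}\label{eq:bias}
\max_A|f-\mathcal P_\mu f|\le(1+\sqrt3)\sqrt{\delta_D}\le3\sqrt{\delta_D}.
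\end{equation}
Identify $x$ with $V_\mu^{-1/2}\phi(x)$. By (F1) and (F2), $|x|^2\le3D$ on $A$ and $\E\max_{x\in A}|\ip xg|\le C\omega_D$.

\emph{The estimator.} Query $n\ge DL$ independent points $a_t\sim\mu$, and put $\tilde f(x)=\frac1n\sum_t\ip x{a_t}y_t$. Its mean is $\mathcal P_\mu f$. Use symmetrization, the contraction principle with $|f|\le1$, the comparison of Rademacher with Gaussian sums, and (F1). For independent $g_t\sim N(0,1)$, these give
\[
\E\max_A|\tilde f-\mathcal P_\mu f|\le\frac Cn\,\E\max_{x\in A}\Big|\sum_tg_t\ip x{a_t}\Big|\le\frac{C\omega_D}n\,\E\Big\|\sum_ta_ta_t^\top\Big\|_{\rm op}^{1/2}\le\frac{C_1\omega_D}{\sqrt n}.
\]
The last step is the matrix Chernoff bound $\E\|\sum_ta_ta_t^\top\|_{\rm op}\le(e-1)n+3D\log D$ \citep[Theorem 5.1.1]{Tropp}.

Let $\hat f$ be the pointwise median of an odd number $m\ge4$ of independent copies of $\tilde f$. Put $\varepsilon=16C_1\omega_D/\sqrt n$. For $u\ge1$, the event $\max_A|\hat f-\mathcal P_\mu f|>u\varepsilon$ requires at least half of the copies to err by that much. Its probability is at most $2^m(16u)^{-m/2}$. Integrating over $u$ gives
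\begin{equation}\label{eq:excess}
\E\Big(\max_A|\hat f-\mathcal P_\mu f|-\varepsilon\Big)_+\le2^{-m}\varepsilon.
\end{equation}

\emph{Elimination.} Let $n_0=\lceil DL\rceil$. If $T<n_0$, the trivial bound $2T$ suffices. Otherwise set $A_0=A$ and $n_i=2^in_0$. For $n_i\le T$, let $m_i$ be the least odd integer that is at least $4+\log_2(T/n_i)$.

Phase $i$ computes the estimator $\hat f_i$ on $A_i$ with parameters $n_i,m_i$, and corresponding accuracy $\varepsilon_i$. With $\varepsilon_i'=\varepsilon_i+3\sqrt{\delta_D}$, it keeps
\[
A_{i+1}=\Big\{x\in A_i:\hat f_i(x)\ge\max_{A_i}\hat f_i-2\varepsilon_i'\Big\}.
\]
These phases exhaust the horizon, and we stop at time $T$.

Let $E_i=(\max_{A_i}|\hat f_i-f|-\varepsilon'_i)_+$. By \eqref{eq:bias} and \eqref{eq:excess}, $\E E_i\le\varepsilon_in_i/T$. If the best point of $A_i$ is eliminated, the maximizer of $\hat f_i$ is worse by at most $2E_i$. So the best available value falls by at most $2E_i$ in phase $i$. Every survivor is within $4\varepsilon'_i+2E_i$ of $\max_{A_i}f$. Hence points of $A_{i+1}$ have gap at most $4\varepsilon'_i+2\sum_{j\le i}E_j$, and the expected regret is at most
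\[
2m_0n_0+4\sum_im_{i+1}n_{i+1}\varepsilon_i+12T\sqrt{\delta_D}+2\sum_in_i\varepsilon_i.
\]
Since $\sum_im_i\sqrt{n_i}\le C\sqrt T$, this is at most $C(\sqrt{n_0}+\omega_D)\sqrt T+12T\sqrt{\delta_D}$. \qed

\section{(Proof of Theorem~\ref{thm:group})}\label{app:group}

Write $S=S_D$ and $\Gamma=\Gamma(S)$. Any two distinct characters include a nontrivial one, so $\Gamma^2\ge D-1\ge D/2$.

\emph{The Haar design is optimal.} The map $V\mapsto\E\sup_x|\ip{\phi(x)}{V^{-1/2}g}|$ is convex. To see this, take coordinates in which two given matrices are both diagonal. Then use the convexity of $t\mapsto t^{-1/2}$, (F1) and the triangle inequality. Translating a design does not change the value of this map. Averaging over translates therefore shows that $\mu_0$ is optimal. Hence $w_D=\E\sup_x|F(x)|$, where $F$ is the centered Gaussian process with covariance $\sum_{\chi\in S}\chi(x-x')$.

\emph{The lower bound.} Fix $j$ and put $r=r_S(j)$. If $r<16$, then $w_D\ge c\sqrt D\ge c\sqrt{jr}$. Otherwise, choose greedily $m=\lceil j/r\rceil$ disjoint dissociated subsets of $S$, each of size $r$. This is possible because fewer than $j$ characters have been removed before each choice.

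For each such subset $\Lambda$, dissociativity gives $\int\prod_{\chi\in\Lambda}(1+a\operatorname{Re}\chi)\,d\mu_0=1$ for every $a$. Since $e^{tu}\le\cosh t+u\sinh t$ for $|u|\le1$,
\[
\int e^{t\sum_\Lambda\operatorname{Re}\chi}d\mu_0\le e^{rt^2/2},\qquad\text{so}\qquad\mu_0\Big(\sum_\Lambda\operatorname{Re}\chi\ge r/2\Big)\le e^{-r/8}.
\]
By Markov's inequality, outside a set of measure $2e^{-r/8}$, at least half of the $m$ subsets have $\sum_\Lambda\operatorname{Re}\chi(x)<r/2$. For such $x$,
\[
\E(F(x)-F(0))^2=2\sum_{\chi\in S}(1-\operatorname{Re}\chi(x))\ge mr/2\ge j/2.
\]
By translation invariance, a maximal $\sqrt{j/2}$-separated set for the increments of $F$ has at least $\frac12e^{r/8}$ points. Sudakov's inequality gives $w_D\ge c\sqrt{jr}$.

\emph{The upper bound.} Fix a compact $A$. For each power of two $j\le D$, choose $S^j\subseteq S$ with $|S\setminus S^j|<j$ and $\dim S^j=r_S(j)$. Let $E_j$ be the span of the real and imaginary parts of $\bigcup_{j'\ge j}S^{j'}$, restricted to $A$. Put $E_j=\{0\}$ for $j>D$. Then $E_1$ is the whole feature space, and $\dim E_j-\dim E_{2j}\le2j$.

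Every character in $S^j$ is a product, with exponents in $\{0,\pm1\}$, of the members of a maximal dissociated subset. So the functions in $E_j$ are polynomials of degree at most $D$ in a common list of
\[
n_j\le2\sum_{j'\ge j}r_S(j')\le4\Gamma^2/j
\]
real variables, where the sum runs over powers of two.

For a design $\pi$ on $A$, put $\mu=(\mu_{\KW}+\pi)/2$. Let $x^{(j)}$ be the vector of values at $x$ of an $L^2(\mu)$-orthonormal basis of the orthogonal complement of $E_{2j}$ in $E_j$. The function $u(\pi,x)=\sum_j|x^{(j)}|^2/j$ is continuous and has $\int u\,d\pi\le CL$. By (F3), some $\pi$ gives $|x^{(j)}|^2\le CLj$ for all $j$ and all $x\in A$.

Round the coordinates of $x^{(j)}$ down to multiples of $1/D$. The result is determined by the signs of at most $CD^4$ polynomials. Any $m$ polynomials of degree at most $D$ in $n$ variables have at most $(CDm)^n$ sign patterns \citep{Warren}. So there are at most $e^{Cn_jL}$ rounded vectors, and each rounding error has length at most $D^{-1/2}$. The Gaussian maximal inequality gives
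\[
\E\sup_{x\in A}|\ip{x^{(j)}}g|\le C\sqrt{Lj}\,\sqrt{1+n_jL}+1\le CL\Gamma.
\]
Summing over the $O(L)$ values of $j$ gives $w_D(A)\le CL^2\Gamma$. \qed

\section{(Proof of Corollary~\ref{cor:unstable})}\label{app:unstable}

(a) Scale $K$ into the unit ball, and apply Theorem~\ref{thm:lower} to the linear kernel on $K$. Put $K'=K+\varepsilon\operatorname{conv}(A_D)$. The inclusions follow from $A_D\subseteq K=-K$.

A query $x\in K'$ can be simulated by querying $x/2\in K$ four times and halving the sum of the answers. Write a recommended point as $x+\varepsilon a$, with $x\in K$ and $a\in\operatorname{conv}(A_D)$. Its gap is at least $\varepsilon(\max_{A_D}f-f(a))$. Averaging $T$ further observations at $a$ estimates $\max_{A_D}f$, using $5T$ queries in all. So \eqref{eq:value} gives
\[
\frac{r_T(K')}\varepsilon+\frac1{\sqrt T}\ge\frac{c\,w(K)}{L^3\sqrt T}.
\]

(b) Let $D=m^3$, and let $K$ be the convex hull of the unit spheres of $m$ orthogonal subspaces of dimension $m^2$. Every design on $K$ is dominated by one on the spheres. By the convexity shown in Appendix~\ref{app:group}, the uniform design on the spheres is optimal. Its matrix is $I/D$, so $w(K)\ge cm\sqrt D=cD^{5/6}$.

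The maximum of $\ip\theta\cdot$ on $K$ is $\max_j|\theta_j|$, where $\theta_j$ is the $j$th block of $\theta$. Spend half of the queries equally on the coordinate vectors. This gives $\hat\theta_j=\theta_j+\sigma g_j$, with $g_j$ standard Gaussian and $\sigma^2\le CD/T$. Estimate $|\theta_j|$ by $(|\hat\theta_j|^2-m^2\sigma^2)_+^{1/2}$. The error is at most
\[
2\sigma|\xi_j|+\sigma\big||g_j|^2-m^2\big|^{1/2},
\]
where $\xi_j\sim N(0,1)$ is the component of $g_j$ along $\theta_j$. Its expected maximum over $j$ is at most $C\sigma\sqrt{mL}\le Cm^2\sqrt{L/T}$.

Spend the remaining queries on the coordinates of the block with the largest estimate, and recommend the direction of the new estimate of that block. This loses at most a further $Cm^2/\sqrt T$ in expectation. Since $m^2=D^{2/3}$, the claim follows. \qed

\end{document}
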